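\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand\R{\mathbb R}
\newcommand\E{\mathrm E}
\newcommand\tr{\operatorname{tr}}
\newcommand\diag{\operatorname{diag}}
\newcommand\Var{\operatorname{Var}}

\title{Optimal block designs for one-sided simultaneous confidence bounds with unknown variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the problem of Bechhofer and Tamhane of finding the block design that gives the best one-sided simultaneous confidence bounds for comparisons with a control. The bounds are based on the multivariate $t$-distribution, and all connected designs are allowed to compete. Our main result is that the probability of any convex event in the estimation errors and the estimated standard deviation is isotonic and log-concave in the information matrix once it exceeds an explicit threshold. No symmetry of the event is required. The threshold is free of the dimension. It is below $0.85$ for two or more error degrees of freedom and below $0.8$ for four or more, whereas for one degree of freedom no threshold exists. At all usual confidence levels, we thereby characterize the optimal approximate block designs and obtain classes of optimal exact designs. In particular, the $A$-optimal approximate designs always assign too many trials to the control. We also show that balanced incomplete block designs are optimal for the standard rules for selecting the best treatment.
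\end{abstract}

\section{Introduction}

Suppose that $v\ge2$ test treatments $1,\ldots,v$ are to be compared with a control, labelled $0$, in $n$ trials arranged in $d$ blocks. The responses follow the model
$$Y_j=\mu+\tau_{i(j)}+\theta_{k(j)}+\varepsilon_j,\qquad j=1,\ldots,n,$$
in which trial $j$ receives treatment $i(j)$ and lies in block $k(j)$, and the errors are independent normal variables with mean zero and variance $\sigma^2$. To establish which treatments improve on the control, one reports the lower bounds of \citet{Dunnett},
\begin{equation}\label{eBounds}
\tau_i-\tau_0\ \ge\ \widehat{\tau_i-\tau_0}-a\hat\sigma,\qquad i=1,\ldots,v.
\end{equation}
A good design attains a prescribed joint coverage probability with a small \emph{allowance} $a$.

\citet{Bechhofer69} studied this design problem without blocks, taking the test treatments to be estimated with equal precision. For blocked experiments, \citet{BT81,BT83} introduced the balanced treatment incomplete block (BTIB) designs and optimized the coverage within that class; see also \citet{Majumdar}. Optimality among all block designs has instead been proved for simpler criteria, chiefly $A$- and $MV$-optimality \citep{MN,HJM}. \citet{BT88} objected that these ignore the correlations on which the coverage depends. \citet{Rosa} pointed to the difficulty of working with the multivariate $t$-distribution and used $R$-optimality, which is based on Bonferroni intervals, as a substitute.

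The usual optimality proofs need a criterion that improves when information is added and when information matrices are averaged. For known $\sigma$ and centrally symmetric convex regions, these properties follow from the inequality of \citet{Anderson} and the (B)-theorem of \citet{CFM}. \citet{MNT} extended both results to convex sets whose Gaussian barycentre is the origin. For arbitrary convex sets and known $\sigma$, \citet{Fogarty} obtained the first property at probabilities above $1/2$.

The region in \eqref{eBounds} is neither symmetric nor centred, and at low coverage averaging can make it less probable. An unknown variance adds a second obstacle. One cannot condition on $\hat\sigma$, because small values of $\hat\sigma$ put the conditional coverage in the range where the desired properties fail.
\bigskip

In Section \ref{sConvex}, we prove that both properties hold for \emph{every} convex event, with known or unknown variance, as soon as its probability exceeds a threshold that depends only on the error degrees of freedom. The proof has two steps. We first decompose the joint law of the estimators into explicit one-dimensional laws, all of which give the event the same probability. This yields a concavity inequality for translations. We then convert it into concavity in the information matrix by a doubling argument of Brascamp and Lieb, which is presented for symmetric sets in the appendix of \citet{CE}. Section \ref{sBounds} gives the optimal designs for \eqref{eBounds}, and Section \ref{sSelection} treats the selection of the best treatment.

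\subsection{Experimental designs}

In an \emph{exact design} $\xi$, treatment $i$ occurs $\xi(i,k)$ times in block $k$. We write $r_i=\sum_k\xi(i,k)$ for the replications, $s_k=\sum_i\xi(i,k)>0$ for the block sizes, and $\xi_k=(\xi(0,k),\ldots,\xi(v,k))^T$. The class of designs with $d$ blocks of size $q$ is $\mathcal D(v,d,q)$. Let
$$M(\xi)=\diag(r_0,\ldots,r_v)-\sum_{k=1}^d\xi_k\xi_k^T/s_k .$$
The information matrix $N(\xi)$ for the treatment-control comparisons is the submatrix of $M(\xi)$ indexed by $1,\ldots,v$. We consider only feasible designs, for which $N(\xi)\succ0$. The symbols $\succ$ and $\succeq$ refer to the Loewner order, and $1_v$ is the vector of ones.

Under a feasible design, the vector $X$ with coordinates
$$X_i=\big(\widehat{\tau_i-\tau_0}-(\tau_i-\tau_0)\big)/\sigma$$
is centred normal with covariance matrix $N^{-1}(\xi)$. It is independent of $S=\hat\sigma/\sigma$, and $\nu S^2\sim\chi^2_\nu$, where $\nu=n-v-d$ is the same for all competing designs. A known variance corresponds to $\nu=\infty$ and $S=1$.

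In an \emph{approximate design}, the $\xi(i,k)$ are non-negative proportions that sum to one. The matrix $N(\xi)$ is defined as above, and $\nu$ is regarded as given. The \emph{product design} $r\otimes s$ has $\xi(i,k)=r_is_k$.

A matrix is \emph{completely symmetric} if it is a linear combination of $I_v$ and $1_v1_v^T$. We denote its eigenvalue on $1_v$ by $\lambda_1$, and its eigenvalue on the orthogonal complement by $\lambda_2$. A BTIB design is a design in $\mathcal D(v,d,q)$ with completely symmetric $N(\xi)$. The average of $N$ over all permutations of the test treatments is denoted by $\bar N$.

\section{Probabilities of convex events}\label{sConvex}

Let $2\le\nu\le\infty$, and let $K\subseteq\R^{v+1}$ be closed and convex. For $y\in\R^v$ and any $N\succ0$, with $X$ and $S$ distributed as above, put
$$P_K(y,N)=\Pr\{(X+y,S)\in K\}.$$
This function is smooth in $(y,N)$.

We now define the thresholds. For finite $\nu$, let $\kappa=\nu-1$ and $f_\kappa(t)=t^\kappa e^{-t}/\kappa!$. The equation
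\begin{equation}\label{eThreshold}
\frac{tf_\kappa(t)}{\kappa-t}=\int_t^\infty f_\kappa
\end{equation}
has exactly one root $t_\nu$ in $(0,\kappa)$, because its left side increases from $0$ to $\infty$ there. Let $p_\nu$ be the common value of the two sides at $t_\nu$. With $\phi$ and $\Phi$ denoting the standard normal density and distribution function, let $p_\infty=\Phi(t_\infty)$, where $t_\infty>0$ solves $\phi(t)/t=\Phi(t)$. Numerically,
$$p_2\approx0.842,\qquad p_3\approx0.803,\qquad p_4\approx0.784,\qquad p_\infty\approx0.694 .$$
We show below that $p_\nu>1/2$ and $p_{\nu+1}\le p_\nu$.

We use the following known facts.
\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave \citep{Prekopa}.
\item[(F2)] A density proportional to $h(z)\exp(-z^TQz/2)$, with $h$ log-concave and $Q\succ0$, has covariance matrix at most $Q^{-1}$ \citep{BL}.
\item[(F3)] If log-concave probability laws converge weakly, then their moments converge, by the tail bound of \citet{Borell}. If they and their limit are non-degenerate laws on $\R$, then the densities converge almost everywhere \citep[Proposition 2]{CS}.
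\item[(F4)] If $\gamma$ is a non-degenerate normal law and $C$ is convex with $0<\gamma(C)<1$, then $y\mapsto\Phi^{-1}(\gamma(C+y))$ is concave \citep{Ehrhard}.
\end{itemize}

\subsection{Reduction to one dimension}

In this subsection $\nu$ is finite. A \emph{needle density} is a probability density on $\R$ which, after an invertible affine change of variable, is either normal or proportional to
$$t^{l}e^{-\alpha t^2+\beta t}\quad(t>0),\qquad\text{where } l\ge\kappa,\ \alpha\ge0 .$$
Such densities are continuous and log-concave, and the class is closed under reflection. A \emph{needle} is the law of $z_0+Tz_1$, where $z_0,z_1\in\R^{v+1}$, $z_1\ne0$, and $T$ has a needle density.

The threshold $p_\nu$ comes from the following comparison with the gamma distribution.

\begin{lemma}\label{lTail}
Let $\rho=e^{-V}$ be a needle density, and suppose that $x=\int_t^\infty\rho$ satisfies $0<x\le1-p_\nu$. Then
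\begin{itemize}
\item[(i)] $V'(t)>0$ and $\rho(t)/V'(t)\le xp_\nu/(1-p_\nu)$;
\item[(ii)] $\int_t^{t+r}\rho\le\int_{t-r}^t\rho$ for every $r>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Rescale the variable so that $V''(t)=1$. Put $c=V'(t)$ and $\Delta(r)=V(t+r)-V(t)-cr$. Define
$$\Delta_*(r)=-\kappa\log(1-r/\sqrt\kappa)-\sqrt\kappa\,r\quad(r<\sqrt\kappa),\qquad \Delta_*(r)=\infty\quad(r\ge\sqrt\kappa).$$
Direct differentiation shows that every needle density satisfies $|V'''|\le2\kappa^{-1/2}(V'')^{3/2}$. Thus $(V'')^{-1/2}$ is Lipschitz with constant $\kappa^{-1/2}$. It also tends to zero at a finite endpoint of the support, so $\rho>0$ on $[t,t+\sqrt\kappa)$. Since $\Delta_*''(r)=(1-r/\sqrt\kappa)^{-2}$, two integrations give
$$\Delta\le\Delta_*\ \text{ on }[0,\infty),\qquad \Delta\ge\Delta_*\ \text{ on }(-\infty,0].$$
Consequently,
\begin{equation}\label{eCompare}
\frac{x}{\rho(t)}\ge J_+(c):=\int_0^\infty e^{-cr-\Delta_*(r)}dr,\qquad
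\frac{1-x}{\rho(t)}\le J_-(c):=\int_{-\infty}^0e^{-cr-\Delta_*(r)}dr .
\end{equation}

Let $c_\nu=(\kappa-t_\nu)/\sqrt\kappa>0$. For $c=c_\nu$, the substitution $z=t_\nu(1-r/\sqrt\kappa)$ turns the integrand into $f_\kappa(z)/f_\kappa(t_\nu)$. Hence \eqref{eThreshold} gives
$$c_\nu J_-(c_\nu)=1,\qquad c_\nu J_+(c_\nu)=(1-p_\nu)/p_\nu .$$
As $\Delta_*(r)\ge\Delta_*(-r)$ for $r>0$, we have $J_+(c_\nu)<J_-(c_\nu)$, that is, $p_\nu>1/2$.

By \eqref{eCompare} and the assumption on $x$,
$$\frac{J_+(c)}{J_-(c)}\le\frac{x}{1-x}\le\frac{J_+(c_\nu)}{J_-(c_\nu)}.$$
The ratio $J_+/J_-$ is strictly decreasing on $(-\infty,c_\nu]$, so $c\ge c_\nu$. Moreover, $cJ_+(c)=\int_0^\infty e^{-r-\Delta_*(r/c)}dr$ is non-decreasing in $c>0$. Therefore $cx/\rho(t)\ge c_\nu J_+(c_\nu)$, which is (i).

For (ii), the right side minus the left side vanishes at $r=0$ and tends to $1-2x>0$ as $r\to\infty$. Its derivative $\rho(t-r)-\rho(t+r)$ is positive for small $r$ by (i). It suffices to see that this derivative changes sign at most once, and this holds because $(V(t+r)-V(t-r))/r$ is monotone in $r$. Indeed, this quotient is constant for a normal density. For the other type, in its standard coordinate, it equals $4\alpha t-2\beta-2l\operatorname{artanh}(r/t)/r$ for $r<t$, and $-\infty$ for $r\ge t$.
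\end{proof}

If $p_{\nu+1}$ exceeded $p_\nu$, then part (i), applied to the lower tail of $f_{\kappa+1}$ at $t_{\nu+1}$, would give $p_{\nu+1}<p_\nu$. Hence $p_{\nu+1}\le p_\nu$.

The next lemma uses the stochastic localization of \citet{Eldan}. Steering this process so that one integral is preserved and the limit is one-dimensional is a known device; see \citet[Section 4.2]{KV}. We also need the exact form of the limit, so we give the whole argument.

\begin{lemma}\label{lNeedles}
Let $\pi$ be the law of $(X,S)$ for $N=I_v$, and suppose that $\pi(K)=p\in(0,1)$. There is a random needle $\pi_*$ such that $\E\pi_*=\pi$ and, almost surely, $\pi_*(K)=p$ and $\pi_*(\partial K)=0$.
\end{lemma}

\begin{proof}
For $\vartheta\in\R^{v+1}$ and $\Lambda\succeq0$, consider the probability law proportional to $\exp(\vartheta^Tz-z^T\Lambda z/2)\,\pi(dz)$. Let $\bar z$ be its mean, and let $w$ be the integral of $z-\bar z$ over $K$ under this law. By (F2), its covariance matrix is at most $(I+\Lambda)^{-1}$.

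Fix a positive integer $T$ and put $C=I-ww^T/(T^{-2}+\|w\|^2)$. With a standard Brownian motion $W_t$ in $\R^{v+1}$, solve
$$d\vartheta=C\,dW_t+C^2\bar z\,dt,\qquad d\Lambda=C^2dt,\qquad \vartheta_0=0,\quad\Lambda_0=0 .$$
The coefficients are smooth, $0\preceq\Lambda_t\preceq tI$, and $\bar z$ is Lipschitz in $\vartheta$ by the covariance bound. Thus the solution exists for all $t$. Let $\pi_t$ be the corresponding law and $F_t=d\pi_t/d\pi$. It\^o's formula gives
$$dF_t(z)=F_t(z)(z-\bar z)^TC\,dW_t,\qquad d\pi_t(K)=w^TC\,dW_t .$$
The first equation implies $\E F_T(z)\le1$. Since $\int F_T\,d\pi=1$, it follows that $\E\pi_T=\pi$. The second equation and the bound $\|Cw\|\le1/(2T)$ imply
$$\E(\pi_T(K)-p)^2\le1/(4T).$$
Also, $\Lambda_T\preceq TI$ and $\tr\Lambda_T\ge vT$, so the second smallest eigenvalue of $\Lambda_T$ is at least $T/2$. Hence the second largest eigenvalue of the covariance matrix of $\pi_T$ is at most $2/T$.

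Carry out this construction for each $T$. The random measures $\pi_T$ have the same mean, so their distributions are tight. By the theorems of Prokhorov and Skorokhod, we may assume that a subsequence converges weakly, almost surely, to a random probability measure $\pi_*$ with $\E\pi_*=\pi$. Almost surely, $\pi_*$ vanishes on the $\pi$-null sets $\partial K$ and $\{(x,s):s\le0\}$, and therefore $\pi_*(K)=p$. By (F3), its covariance matrix has rank at most one. The rank is exactly one because $0<p<1$.

It remains to identify $\pi_*$ for a fixed realization. Under $\pi_T$, the coordinate $s$ has density proportional to $s^\kappa$ times the exponential of a quadratic. Given $s$, the vector $x$ is normal, with mean affine in $s$ and with constant covariance matrix. Let $U_T$ be $s$ standardized to mean zero and variance one. Then $z=(x,s)$ is the sum of an affine function of $U_T$ and an independent centred normal vector, and $U_T$ has density
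$$(1+\epsilon_Tu)_+^\kappa\,e^{Q_T(u)} .$$
Here $Q_T$ is a polynomial of degree at most two, and $\epsilon_T$ is the coefficient of variation of $s$. The limiting mean of $s$ is positive, so $\epsilon_T\to\epsilon\in[0,\infty)$.

Second moments are bounded by (F3). Along a further subsequence, the affine function, the law of the normal vector and the law of $U_T$ therefore converge. By (F3), the limit of $U_T$ has variance one and the densities converge almost everywhere. This forces $Q_T$ to converge to a polynomial $Q$, and the limiting density is $(1+\epsilon u)_+^\kappa e^{Q(u)}$. If $\epsilon>0$, then $s$ parametrizes the line that carries $\pi_*$ and has a needle density. If $\epsilon=0$, then $\pi_*$ is a normal law of rank one. In both cases $\pi_*$ is a needle.
\end{proof}

\subsection{Concavity in the information matrix}

We first consider translations. For known variance, the following inequality is a direct consequence of (F4). The two lemmas provide it for unknown variance.

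\begin{proposition}\label{pShift}
At every point where $P_K(y,N)>p_\nu$,
$$-\nabla_y^2P_K\ \succeq\ \frac1{p_\nu}\,\nabla_yP_K\,(\nabla_yP_K)^T .$$
\end{proposition}

\begin{proof}
After an affine transformation of $x$ and of $K$, we may take $y=0$ and $N=I_v$. Let $p=P_K(0,I_v)$. If $p=1$, then $P_K$ is constant, so assume $p<1$. For $e\in\R^v$, let $f(t)=P_K(te,I_v)$. We must show that $-f''(0)\ge f'(0)^2/p_\nu$, and we may choose the sign of $e$ so that $f'(0)\ge0$.

Let $\nu=\infty$ and $u=\Phi^{-1}(p)>t_\infty$. Then (F4) gives $-f''(0)\ge f'(0)^2u/\phi(u)$, and $\phi(u)/u<p_\infty$.

Let $\nu$ be finite. By Lemma \ref{lNeedles}, $f(t)=\E g(t)$, where $g(t)=\pi_*(K-t(e,0))$ and $g(0)=p$. Fix a realization of $\pi_*$, carried by the line $z_0+\R z_1$, with density $\rho=e^{-V}$ and distribution function $F$. The line meets the interior of $K$. Hence the interval
$$\{r:\ z_0+rz_1+t(e,0)\in K\}$$
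is non-empty for $t$ near zero. Its lower endpoint is convex in $t$, and its upper endpoint is concave. Denote the endpoints at $t=0$ by $b_1<b_2$, and their right derivatives by $\beta_1,\beta_2$. If $\rho$ has no mass beyond an endpoint, replace that endpoint by $-\infty$ or $+\infty$, respectively, and omit its terms from the sums below. For every $t$,
$$g(t)\le\max\{\tilde g(t),0\},\qquad \tilde g(t):=F(b_2+\beta_2t)-F(b_1+\beta_1t).$$
Furthermore, $\tilde g(0)=p$, and $c:=g'(0+)=\tilde g'(0)$.

The two tails have total mass $1-p<1-p_\nu$, so Lemma \ref{lTail} applies to the upper tail and, after reflection, to the lower tail. Part (i) gives $V'(b_1)<0<V'(b_2)$ and $\sum_i\rho(b_i)/|V'(b_i)|\le p_\nu$. By the Cauchy--Schwarz inequality,
$$-\tilde g''(0)=\sum_i\rho(b_i)|V'(b_i)|\beta_i^2\ \ge\ \frac1{p_\nu}\Big(\sum_i\rho(b_i)|\beta_i|\Big)^2\ \ge\ \frac{c^2}{p_\nu}.$$
Part (ii) gives $\tilde g(t)+\tilde g(-t)\le2p$ for all $t$. The same bound holds for $g$, because if one of $\tilde g(\pm t)$ is negative, then $g(t)+g(-t)\le1<2p$. Fatou's lemma now yields
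\begin{equation}\label{eFatou}
-f''(0)=\lim_{t\to0}\E\,\frac{2p-g(t)-g(-t)}{t^2}\ \ge\ \frac{\E c^2}{p_\nu}.
\end{equation}
In particular, $c$ is integrable.

By (F1), $g$ is log-concave, so $g(t)\le\min\{1,pe^{ct/p}\}$. This implies $(g(t)-p)/t\le|c|/p$ for $t>0$. The reverse Fatou lemma gives $0\le f'(0)\le\E c$. Thus $f'(0)^2\le\E c^2$, and \eqref{eFatou} completes the proof.
\end{proof}

We can now prove the main result. Define
$$G=G(y,N)=N^{-1}-\E\big[XX^T\mid(X+y,S)\in K\big].$$
Differentiation of the normal density shows that
\begin{equation}\label{eGradient}
\frac{d}{dt}\log P_K(y,N+tH)\Big|_{t=0}=\frac12\tr(GH),\qquad -\nabla_y^2P_K=P_K\,NGN
\end{equation}
for every symmetric matrix $H$.

\begin{theorem}\label{tMain}
Let $2\le\nu\le\infty$, let $K\subseteq\R^{v+1}$ be any closed convex set, and let $\Omega=\{(y,N):N\succ0,\ P_K(y,N)>p_\nu\}$. Then
\begin{itemize}
\item[(i)] if $(y,N)\in\Omega$ and $N'\succeq N$, then $P_K(y,N')\ge P_K(y,N)$;
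\item[(ii)] $\Omega$ is convex, and $\log P_K$ is concave on $\Omega$;
\item[(iii)] for $(y,N)\in\Omega$, $b\in\R^v$ and symmetric $H$,
$$\frac{d^2}{dt^2}\log P_K(y+tb,N+tH)\Big|_{t=0}\le-\frac12\Big(1-\frac{p_\nu}{P_K(y,N)}\Big)\tr(GHN^{-1}H)\le0 .$$
\end{itemize}
\end{theorem}

\begin{proof}
Proposition \ref{pShift} and \eqref{eGradient} show that $G\succeq0$ on $\Omega$. Thus $P_K(y,N+t(N'-N))$ is non-decreasing in $t\ge0$ as long as it exceeds $p_\nu$. It therefore never falls to $p_\nu$, and (i) follows.

For (iii), we may again take $y=0$ and $N=I_v$. Let $p=P_K(0,I_v)$. Let $Z$ have the conditional law of $X$ given $(X,S)\in K$, and put $m=\E Z$. The density of $Z$ is proportional to $h(x)e^{-\|x\|^2/2}$, where $h(x)=\Pr\{(x,S)\in K\}$ is log-concave by (F1). We have $\E ZZ^T=I_v-G$ and $\nabla_yP_K=pm$, so Proposition \ref{pShift} reads
\begin{equation}\label{eMoment}
mm^T\preceq(p_\nu/p)\,G .
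\end{equation}
Differentiating under the integral sign, we find that the second derivative in (iii) equals
\begin{equation}\label{eSecond}
\Var\big(b^TZ-\tfrac12Z^THZ\big)-\|b\|^2+2b^THm-\tfrac12\tr H^2 .
\end{equation}

Let $Z'$ be an independent copy of $Z$, and put $U=(Z+Z')/\sqrt2$ and $W=(Z-Z')/\sqrt2$. Given $U=u$, the density of $W$ is proportional to
$$h\Big(\frac{u+w}{\sqrt2}\Big)\,h\Big(\frac{u-w}{\sqrt2}\Big)\,e^{-\|w\|^2/2}.$$
This is even in $w$, whether or not $h$ is even. Hence (F2) gives $\E[WW^T\mid U]\preceq I_v$. Also, $\E U=\sqrt2m$ and $\E UU^T=I_v-G+mm^T$. Writing the variance as half the mean squared difference of two copies, we obtain
$$\begin{aligned}
\Var\big(b^TZ-\tfrac12Z^THZ\big)
&=\tfrac12\E\big((\sqrt2b-HU)^TW\big)^2\le\tfrac12\E\|\sqrt2b-HU\|^2\\
&=\|b\|^2-2b^THm+\tfrac12\tr\big(H^2(I_v-G+mm^T)\big).
\end{aligned}$$
Thus \eqref{eSecond} is at most $-\frac12\tr(H^2(G-mm^T))$, and \eqref{eMoment} gives (iii).

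By (iii), $\log P_K$ is concave on every segment contained in the open set $\Omega$. It remains to prove that $\Omega$ is convex. Any two of its points are joined by the polygonal path
$$(y_0,N_0)\to(y_0,N_0+N_1)\to(y_1,N_0+N_1)\to(y_1,N_1).$$
This path lies in $\Omega$ by (i) and by the log-concavity of $P_K$ in $y$, which follows from (F1). So $\Omega$ is connected.

Fix $z_0\in\Omega$, and consider the set of $z\in\Omega$ for which the segment $[z_0,z]$ lies in $\Omega$. This set is non-empty and open. On each such segment, $P_K\ge\min\{P_K(z_0),P_K(z)\}$. This inequality passes to limits, so the set is also closed in $\Omega$. It is therefore all of $\Omega$.
\end{proof}

Neither the threshold nor the condition $\nu\ge2$ can be dropped. For $K=\{x_1+x_2\le-1\}$, the probability $P_K(0,N)$ increases with $\Var(X_1+X_2)$ and takes all values in $(0,1/2)$. Hence (i) and (ii) fail for every threshold below $1/2$. For $\nu=1$, take $K=\{x_1+s\ge\epsilon\}$ with $\epsilon>0$. As $\Var X_1\to0$,
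$$P_K(0,N)=2\Phi(-\epsilon)+\epsilon\phi(\epsilon)\Var X_1+o(\Var X_1).$$
Thus additional information can lower the probability at levels arbitrarily close to one.

A threshold is needed even for the bounds \eqref{eBounds}. For $v=2$ and $a\to0$, their coverage tends to $1/4+\arcsin(-N_{12}/\sqrt{N_{11}N_{22}})/(2\pi)$. If $N_{12}<0$ and $N_{11}\ne N_{22}$, this decreases when $N$ is replaced by $\bar N$.

\section{One-sided comparisons with a control}\label{sBounds}

Fix a confidence level $p\in(p_\nu,1)$. The coverage of \eqref{eBounds} is
$$P_a(N)=\Pr\{X_i\le aS,\ 1\le i\le v\},$$
which is the probability of a convex event. Let $a_p(N)>0$ be the unique solution of $P_a(N)=p$. We call a design \emph{optimal at level $p$} if it minimizes $a_p(N(\xi))$. This includes the formulation with a prescribed allowance: if the largest attainable coverage is $p$, then it is attained precisely by the designs that are optimal at level $p$.

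\subsection{Properties of the criterion}

The allowance defines an information function in the sense of \citet{Pukelsheim}.

\begin{theorem}\label{tCriterion}
For $p\in(p_\nu,1)$, the function $a_p(N)^{-2}$ is positively homogeneous, isotonic and concave on the positive definite matrices. In particular, $a_p(\bar N)\le a_p(N)$.
\end{theorem}

\begin{proof}
Scaling gives $a_p(tN)=t^{-1/2}a_p(N)$. By Theorem \ref{tMain}, each set $\{N:a_p(N)\le a\}=\{N:P_a(N)\ge p\}$ is convex and is closed under adding non-negative definite matrices. Thus $a_p^{-2}$ is isotonic and quasi-concave. A positive quasi-concave function that is homogeneous of degree one is concave. The last claim follows from the permutation invariance of $a_p$.
\end{proof}

At a completely symmetric matrix, the gradient of the criterion can be computed. For $u\ge1$, let $T=aS+\sqrt{(u-1)/v}\,W$, where $W$ is standard normal and independent of $S$, and $a$ solves $\E\Phi(T)^v=p$. Put
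$$A=\E\big[T\phi(T)\Phi(T)^{v-1}\big],\qquad B=\E\big[\phi(T)^2\Phi(T)^{v-2}\big],\qquad \omega(u)=\frac{A-(v-1)B}{A+B}.$$
These integrals are at most two-dimensional for every $v$.

\begin{proposition}\label{pTangent}
Let $N^*$ be completely symmetric with $0<\lambda_1\le\lambda_2$, and let $u=\lambda_2/\lambda_1$. Then $0<\omega(u)<1$. Put $\eta=u^2\omega(u)$ and
$$L(N)=\tr N+\frac{\eta-1}{v}\,1_v^TN1_v .$$
If $N\succ0$, $N\ne N^*$ and $L(N)\le L(N^*)$, then $a_p(N)>a_p(N^*)$.
\end{proposition}

\begin{proof}
By homogeneity, assume $\lambda_2=1$, so that $(N^*)^{-1}=I_v+(u-1)1_v1_v^T/v$. Let $a=a_p(N^*)$ and $K=\{x_i\le as,\ 1\le i\le v\}$. Then $P_K(y,N^*)=\E\prod_i\Phi(T-y_i)$. At $y=0$, the matrix $-\nabla_y^2P_K$ has diagonal entries $A$ and off-diagonal entries $-B$. Its eigenvalues are $A-(v-1)B$ on $1_v$, and $A+B$ on the complement. The gradient $\nabla_yP_K$ is a non-zero multiple of $1_v$, so Proposition \ref{pShift} gives $A-(v-1)B>0$. As $B>0$, we get $0<\omega(u)<1$.

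By \eqref{eGradient}, $G=G(0,N^*)$ is positive definite and $\tr(GN)=(A+B)L(N)/p$. Suppose that $a_p(N)\le a$, that is, $P_a(N)\ge p$. By Theorem \ref{tMain}, $\log P_a$ is concave on the segment from $N^*$ to $N$. At $N^*$, its first derivative along the segment is non-positive and its second derivative is strictly negative. Hence $P_a(N)<p$, a contradiction.
\end{proof}

\subsection{Approximate designs}

The optimal approximate designs are determined by a single equation for the proportion of the control.

\begin{theorem}\label{tApprox}
Let $p\in(p_\nu,1)$. The equation
\begin{equation}\label{eControl}
(1-2r_0)\,\omega(1/r_0)=(v-1)r_0^2
\end{equation}
has a unique root $r_0^*$ in $(0,1)$, and $r_0^*<1/(\sqrt v+1)$. An approximate block design with block sizes $s$ is optimal at level $p$ if and only if it equals $r^*\otimes s$, where $r_1^*=\cdots=r_v^*=(1-r_0^*)/v$.
\end{theorem}

\begin{proof}
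Write $r_+=(r_1,\ldots,r_v)^T$. A product design has information matrix $N_r=\diag(r_+)-r_+r_+^T$. If $r_1=\cdots=r_v$, this matrix is completely symmetric, with
$$\lambda_1=r_0(1-r_0)/v,\qquad\lambda_2=(1-r_0)/v .$$
Along this one-parameter family, $a_p$ is continuous. It tends to infinity as $r_0\to0$ or $r_0\to1$, because $\Var X_1$ does. Hence it has a minimizer. At the minimizer, with $a$ equal to the minimal value, $P_a$ is stationary along the family. By the gradient computed in Proposition \ref{pTangent}, this means $\eta(1-2r_0)=v-1$ with $\eta=\omega(1/r_0)/r_0^2$. So \eqref{eControl} has a root.

Let $r_0^*$ be any root, and let $L$ correspond to $N^*=N_{r^*}$. The matrix defining the linear function $L$ is positive definite and completely symmetric. Therefore $L(N_r)$ is a strictly concave symmetric function of $r_+$. By \eqref{eControl} and symmetry, its gradient vanishes at $r_+^*$, which is thus its unique maximizer.

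For any design $\xi$ with replications $r$, let $z_k=(\xi(1,k),\ldots,\xi(v,k))^T/s_k$. Then
$$N_r-N(\xi)=\sum_ks_k(z_k-r_+)(z_k-r_+)^T\succeq0,$$
with equality only for the product design. It follows that $L(N(\xi))\le L(N_r)\le L(N^*)$, and that one of these inequalities is strict unless $\xi=r^*\otimes s$. Proposition \ref{pTangent} gives the characterization, and hence also the uniqueness of the root.

Finally, $\omega<1$ and \eqref{eControl} give $1-2r_0^*>(v-1)(r_0^*)^2$, which is equivalent to $r_0^*<1/(\sqrt v+1)$.
\end{proof}

The $A$-optimal approximate designs, which \citet{Rosa} showed to be $R$-optimal, have $r_0=1/(\sqrt v+1)$. By Theorem \ref{tApprox}, they have the correct structure, but they over-replicate the control at every level above $p_\nu$.

\subsection{Exact designs}

For a vector $j=(j_1,\ldots,j_d)\in\{0,\ldots,q\}^d$ of control counts in the blocks, let $N[j]$ be the completely symmetric matrix with
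$$\lambda_1=\frac1{qv}\sum_kj_k(q-j_k),\qquad \lambda_1+(v-1)\lambda_2=\frac{q-1}q\sum_k(q-j_k).$$
It depends only on $\sum_kj_k$ and $\sum_kj_k^2$. Part (i) of the next theorem corresponds to the $A$-optimality theorem of \citet{MN}. Part (ii) gives a condition free of $d$ for the type of design whose $A$-optimality was studied by \citet{Stufken}.

\begin{theorem}\label{tExact}
Let $p\in(p_\nu,1)$, and let $\xi^*\in\mathcal D(v,d,q)$ be a BTIB design that is binary in the test treatments. Then $\xi^*$ is optimal at level $p$ in the whole class $\mathcal D(v,d,q)$ if either of the following holds.
\begin{itemize}
\item[(i)] Its control counts minimize $a_p(N[j])$ over all $j$ with $N[j]\succ0$.
\item[(ii)] It has $c$ controls in every block, where $1\le c\le q-1$, and
\begin{equation}\label{eRect}
(\eta-1)(q-2c-1)\le v(q-1)\le(\eta-1)(q-2c+1),
\end{equation}
where $\eta=u^2\omega(u)$ and $u=(v(q-1)-c)/(c(v-1))$.
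\end{itemize}
\end{theorem}

\begin{proof}
A design $\xi$ with control counts $j$ satisfies
$$1_v^TN(\xi)1_v=\frac1q\sum_kj_k(q-j_k),$$
$$\tr N(\xi)=\sum_k\sum_{i>0}\Big(\xi(i,k)-\frac{\xi(i,k)^2}q\Big)\le\frac{q-1}q\sum_k(q-j_k),$$
with equality if it is binary in the test treatments. Thus $\bar N(\xi)\preceq N[j]$, with equality for $\xi^*$. Theorem \ref{tCriterion} gives $a_p(N(\xi))\ge a_p(\bar N(\xi))\ge a_p(N[j])$, which proves (i).

In case (ii), the eigenvalue ratio of $N^*=N(\xi^*)$ is $u\ge1$. The corresponding function $L$ satisfies $L(N(\xi))\le q^{-1}\sum_k\psi(j_k)$, with equality for $\xi^*$, where
$$\psi(x)=(q-1)(q-x)+(\eta-1)x(q-x)/v .$$
Condition \eqref{eRect} says that $\psi(c\pm1)\le\psi(c)$. It also forces $\eta\ge1$, so $\psi$ is concave and $c$ maximizes it over the integers. Hence $L(N(\xi))\le L(N^*)$, and Proposition \ref{pTangent} applies.
\end{proof}

As an example that can be checked by hand, let $v=q=3$ and $\nu=\infty$, and take any number of copies of the three blocks
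$$\{0,1,2\},\qquad\{0,1,3\},\qquad\{0,2,3\}.$$
Here $u=5/2$, and \eqref{eRect} reduces to $A/B\ge22/3$. Weighting the law of $T$ by $\phi(T)$ makes it normal with mean $2a/3$ and variance $1/3$. Denote this expectation by $\E'$, and let $z=a/\sqrt3$. Integration by parts gives
$$\frac AB=\frac23+\frac{2a}3\,\frac{\E'\Phi^2}{\E'\phi\Phi}\ \ge\ \frac23+\frac{2a}3\,\frac{\E'\Phi}{\E'\phi}=\frac23+\frac43\,\frac{z\Phi(z)}{\phi(z)},$$
where the inequality holds because $\Phi$ and $\Phi/\phi$ are both increasing. If $p\ge0.95$, then $z\ge\Phi^{-1}(0.95)/\sqrt2>1.163$, and so $z\Phi(z)/\phi(z)>5$. These designs are therefore optimal at every level $p\ge0.95$.

For an unblocked experiment with $n$ trials, $N=\diag(r_+)-r_+r_+^T/n$ is matrix concave in $r_+$. By Theorem \ref{tCriterion}, $a_p^{-2}$ is then a symmetric concave function of $r_+$. Hence some optimal exact allocation has test replications that differ by at most one, and only $r_0$ remains to be chosen.
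\bigskip

One may also use unequal allowances $a_1,\ldots,a_v$ in \eqref{eBounds}, for instance proportional to the standard errors. Coverage $p$ then requires $\max_ia_i\ge a_p(N)$. Thus the designs of Theorems \ref{tApprox} and \ref{tExact} minimize the largest allowance over all designs and all such bounds. For known $\sigma$, they also minimize the average allowance, a criterion of the kind used by \citet{SN}. Indeed, the allowances then enter through the translation $y$. Averaging $(y,N)$ over permutations and applying Theorem \ref{tMain}(ii) gives $\sum_ia_i/v\ge a_p(\bar N)$, and the lower bounds in both proofs apply to $\bar N(\xi)$ as well as to $N(\xi)$.

\section{Selection of the best treatment}\label{sSelection}

Now let all $v+1$ treatments play the same role. With the convention $x_0=0$, a permutation $g$ of $\{0,\ldots,v\}$ acts linearly on $\R^v$ by $x\mapsto(x_{g(i)}-x_{g(0)})_{i=1}^v$, and it leaves $s$ unchanged. Theorem \ref{tMain} allows the averaging argument of \citet{Kiefer} to be applied to arbitrary convex events.

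\begin{theorem}\label{tBIBD}
Let $\mathcal K$ be a family of closed convex subsets of $\R^{v+1}$ that is mapped to itself by these permutations, and let $\Pi(\xi)=\inf_{K\in\mathcal K}P_K(0,N(\xi))$. If $\xi^*\in\mathcal D(v,d,q)$ is a balanced incomplete block design in all $v+1$ treatments, then $\Pi(\xi^*)\ge\Pi(\xi)$ for every $\xi\in\mathcal D(v,d,q)$ with $\Pi(\xi)>p_\nu$.
\end{theorem}

\begin{proof}
Every relabelling of $\xi$ has the same value of $\Pi$. The average of the matrices $M$ of the relabelled designs is permutation invariant and has zero row sums, so it equals $cM(\xi^*)$ for some $c>0$. Since $\tr M(\xi)\le d(q-1)=\tr M(\xi^*)$, we have $c\le1$. For each $K\in\mathcal K$, Theorem \ref{tMain}(ii) gives $P_K(0,cN(\xi^*))\ge\Pi(\xi)$. Theorem \ref{tMain}(i) then gives $P_K(0,N(\xi^*))\ge\Pi(\xi)$.
\end{proof}

For example, consider the rule that retains every treatment whose estimate is within $a\hat\sigma$ of the largest estimate. Suppose that the best treatment leads all others by at least $\delta\sigma$. The smallest possible probability of retaining it is $\Pi(\xi)$ for the family
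$$K_i=\{(x,s):\ x_j-x_i\le\delta+as\ \text{ for all }j\ne i\},\qquad i=0,\ldots,v .$$
The case $\delta=0$ is the subset selection of \citet{Gupta}, and the case $a=0$ is the indifference-zone selection of \citet{Bechhofer54}. If any design in $\mathcal D(v,d,q)$ meets a probability requirement above $p_\nu$ with such a rule, then so does every balanced incomplete block design in that class.

\section{Discussion}

Theorem \ref{tMain} brings exact multivariate $t$ probabilities within the convex theory of optimal design. It covers every level of at least $0.85$ when $\nu\ge2$, and every level of at least $0.8$ when $\nu\ge4$. For one-sided comparisons with a control, it shows that balance in the test treatments, which has customarily been assumed, is a consequence of optimality for approximate designs. It also allows exact BTIB designs to be certified against all competitors. Its proof does not use the block structure. The theorem therefore holds in any normal linear model, and for other convex regions, such as one-sided confidence bands or combinations of one- and two-sided statements.

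Two questions remain open. First, we do not claim that $p_\nu$ is the smallest valid threshold. Our examples show only that it cannot be lowered below $1/2$, which may be the true value for known variance. Second, we have proved optimality for the average of unequal allowances only for known variance. For finite $\nu$, a change in the allowances is not a translation of the event, so Theorem \ref{tMain} does not apply to it directly.

\end{document}
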